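# Optimal Complexity Penalties for Nyström Kernel Ridge Regression with Learned Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström approximations make kernel ridge regression practical on large datasets, and optimizing the centers makes the models compact. Meanti, Carratino, De Vito and Rosasco (2022) derived a tuning objective for this purpose from a bound on the expected test error. Their bound requires hyperparameters chosen before the labels are seen, and it never falls below twice the noise variance. We prove a stronger bound which allows label-dependent centers, and an empirical version which holds with high probability for all hyperparameters at once. Its penalty on the kernel approximation error is smaller by a factor of the order of the sample size. We then show that this penalty is optimal: in a class containing the covariance and sparse Gaussian process penalties, an objective bounds the test error under learned centers if and only if its penalty dominates an explicit one. Finally, we prove an oracle inequality for the tuned estimator. When the kernel eigenvalues decay as $j^{-p}$, its worst-case error with $m$ centers is $O(n^{-p/(p+1)}+m^{-p})$, whereas the earlier objective incurs $\Omega(m^{-(p-1)/2})$.

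## 1 Introduction

A standard way to choose the complexity of a model is to minimize its training error plus a penalty. This is justified when the penalized error controls the test error at the configuration which is eventually selected. With one or two hyperparameters (HPs), a bound for each fixed configuration is often a good guide. With thousands of them it need not be, since the HPs can themselves fit the noise.

Kernel ridge regression with the Nyström approximation (N-KRR) is a case in point. Meanti et al. (2022) tune its regularization parameter, kernel parameters and centers jointly by gradient descent. They observe that unbiased estimates of the test error overfit on some datasets, and they propose an objective based on an upper bound instead. It avoids overfitting in their experiments, but on other datasets it is too conservative. Their bound concerns a fixed configuration, so it leaves open how large a penalty the optimization of the centers requires.

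We answer this question in the same fixed-design setting. We first strengthen their bound and make it uniform over the HPs, with no charge for the number or the dimension of the centers beyond the penalty itself. We then characterize the valid penalties exactly, constants included. Lastly, we show that the difference affects rates. For the first-order Sobolev kernel, the new objective reaches the minimax rate $n^{-2/3}$ with $n^{1/3}$ centers, while the earlier one does no better than $n^{-1/2}$ even with $n/2$ centers.

Section 2 gives the setting and reviews earlier objectives. Section 3 contains the main bound, Section 4 its optimality, and Section 5 the guarantees for the tuned estimator. Section 6 concludes, and the appendices contain complete proofs.

## 2 Background

### 2.1 Parameters and Hyperparameters

The inputs $X=(x_1,\dots,x_n)$ are fixed, and the labels are $Y=f^*(X)+\epsilon\in\mathbb R^n$ for an arbitrary function $f^*$. We use two assumptions on the noise.

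- **(N1)** $\mathbb E\epsilon=0$ and $\mathbb E\epsilon\epsilon^\top\preceq\sigma^2I$.
- **(N2)** $\mathbb E\varphi(\epsilon)\le\mathbb E\varphi(\sigma g)$ for every convex $\varphi:\mathbb R^n\to\mathbb R$, where $g\sim\mathcal N(0,I)$.

The first covers the setting of Meanti et al. The second implies the first and holds for Gaussian noise of variance at most $\sigma^2$. It also holds for every centered sub-Gaussian vector, with $\sigma$ a universal multiple of the sub-Gaussian constant (van Handel, 2025).

Let $k_\gamma$, $\gamma\in\Gamma$, be a kernel with reproducing kernel Hilbert space $\mathcal H$. The test and training errors are
$$L(f)=\tfrac1n\|f(X)-f^*(X)\|^2,\qquad \hat L(f)=\tfrac1n\|f(X)-Y\|^2 .$$
Adding $\lambda\|f\|_{\mathcal H}^2$ to them gives $L_\lambda$ and $\hat L_\lambda$.

A configuration is a triple $\theta=(\lambda,Z,\gamma)$, where $\lambda>0$ and $Z$ consists of at most $m$ points of the input space. The N-KRR estimator $\hat f_\theta$ minimizes $\hat L_\lambda$ over $\mathcal H_Z=\mathrm{span}\{k_\gamma(z,\cdot):z\in Z\}$. Let $K$ be the kernel matrix of $X$. Let $\widetilde K=K_{nm}K_{mm}^\dagger K_{nm}^\top$ be its Nyström approximation, where $K_{nm}=k_\gamma(X,Z)$ and $K_{mm}=k_\gamma(Z,Z)$. We work with the positive semidefinite matrices
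$$G=\frac{K}{n\lambda},\qquad \widetilde G=\frac{\widetilde K}{n\lambda},\qquad R=G-\widetilde G,$$
and with the scalars
$$d=\mathrm{Tr}\,G(I+G)^{-1},\qquad \tilde d=\mathrm{Tr}\,\widetilde G(I+\widetilde G)^{-1},\qquad \tau=\mathrm{Tr}\,R,\qquad A=\min_{f\in\mathcal H}L_\lambda(f).$$
The effective dimension $d$ and the approximation error $A$ do not depend on $Z$.

### 2.2 Objective Functions and Their Guarantees

**Covariance penalties.** For fixed $\theta$ and noise covariance $\sigma^2I$, the objective $\hat L(\hat f_\theta)+2\sigma^2\tilde d/n$ is unbiased for $\mathbb EL(\hat f_\theta)+\sigma^2$ (Mallows, 1973). Oracle inequalities are known for ordered families of smoothers (Kneip, 1994) and for finite families (Arlot and Bach, 2009). Birgé and Massart (2007) identified minimal penalties for selecting among projections. The smoothers obtained by moving the centers form neither an ordered nor a finite family.

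**Nyström risk bounds.** Bach (2013), El Alaoui and Mahoney (2015), and Musco and Musco (2017) compare the fixed-design risk of N-KRR with that of exact kernel ridge regression. Avron et al. (2017) do so for general spectral approximations of $K$. In these results the approximation is independent of the noise.

**Sparse Gaussian processes.** The SGPR objective of Titsias (2009) penalizes $\log\det(I+\widetilde G)+\tau$. Titsias (2025) and Bui et al. (2025) replace $\tau$ by $\sum_i\log(1+R_{ii})$. These objectives bound the marginal likelihood, and Wild et al. (2021) relate SGPR to N-KRR. Two lines of work give statistical guarantees close to ours. Reeb et al. (2018) prove PAC-Bayesian bounds for bounded losses in which the inducing points can be optimized freely. Nieman and Szabó (2025) prove adaptive contraction rates in random design, with HPs on a finite grid and spectral inducing variables in their examples. Neither work determines the smallest valid penalty.

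**The bound of Meanti et al.** For fixed $\theta$ and i.i.d. noise of variance $\sigma^2$, their main result reads
$$\mathbb EL(\hat f_\theta)\le\frac{2\sigma^2}{n}\tilde d+2(1+\tau)(\sigma^2+A).\tag{1}$$
Here $\sigma^2+A$ is the expectation of $\hat L_\lambda$ at the minimizer of $L_\lambda$. The printed statement omits the subscript $\lambda$, and (1) is the form established by their proof. Substituting empirical quantities in (1) leads them to the objective
$$\mathcal L^{\rm Prop}(\theta)=\frac2n\tilde d+2\tau\hat L_\lambda(\hat f_\theta)+2\hat L(\hat f_\theta)+\lambda\|\hat f_\theta\|_{\mathcal H}^2.\tag{2}$$

## 3 A Uniform Bound for Nyström KRR

We look for a bound which 1) remains valid after the HPs have been fitted to the labels, and 2) can be minimized without forming $K$. For $\eta\in(0,1)$, define
$$D_\eta(\theta)=\mathrm{Tr}\,\widetilde G(I+\eta\widetilde G)^{-1}+\sum_{i=1}^n\frac{R_{ii}}{1+\eta R_{ii}}\;\le\;\frac{\tilde d}{\eta}+\tau .\tag{3}$$

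To handle the kernel parameters, fix $\lambda_0\ge0$. Suppose that $N$ of the matrices $K_\gamma$ approximate all the others within $\lambda_0$ in operator norm. Let $\Theta$ be the set of configurations with $\lambda\ge\lambda_0$. For finite $\Gamma$ we take $\lambda_0=0$ and $N=|\Gamma|$, so that every $\lambda>0$ is allowed.

**Theorem 1.** *Let $\eta\in(0,1)$ and $\xi\in(0,1]$.*

*(a) Assume (N1), fix $\lambda$ and $\gamma$, and let $Z$ be any measurable function of the labels. Then*
$$\mathbb EL(\hat f_\theta)\le\frac{\sigma^2}{n}\,\mathbb E[\tilde d+\tau]+(1+\mathbb E\tau)A.\tag{4}$$

*(b) Under the same assumptions,*
$$(1-\eta)\,\mathbb EL(\hat f_\theta)\le\mathbb E\Big[\hat L_\lambda(\hat f_\theta)-\hat L(f^*)+\frac{\sigma^2}{n}D_\eta(\theta)\Big].\tag{5}$$

*(c) Assume (N2) and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\theta\in\Theta$ and all $m$ simultaneously,*
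$$(1-\eta)L(\hat f_\theta)\le\hat L_\lambda(\hat f_\theta)-\hat L(f^*)+(1+\xi)\frac{\sigma^2}{n}D_\eta(\theta)+\frac{6\sigma^2}{\eta\xi n}\Big(2+\log\frac N\delta\Big).\tag{6}$$

*Proof sketch.* Every Nyström smoother is dominated by the exact one, which does not depend on $Z$. Together with $d\le\tilde d+\tau$, this gives (a).

For (b), we maximize $(1-\eta)L(f)-\hat L_\lambda(f)$ over all of $\mathcal H$, following the offset complexity method of Liang et al. (2015). The maximum is an explicit quadratic function of the noise. Its mean is controlled by $\mathrm{Tr}\,G(I+\eta G)^{-1}$, and this trace is at most $D_\eta(\theta)$ for every $Z$.

For (c), the centered maximum is a convex combination of partial sums in the eigenbasis of $K$, and only the weights depend on $\lambda$. This is the ordering exploited by Kneip (1994). Two martingale inequalities then cover all $\lambda$. The full proof is in Appendix A. ∎

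**Remark 1** *(Comparison with (1)).* For fixed centers, the right side of (4) is at most half that of (1), so Theorem 1 implies the earlier result. The additive term $2\sigma^2$ disappears, and the noise coefficient of $\tau$ drops from $2\sigma^2$ to $\sigma^2/n$. For fixed centers, (4) is close to the spectral bounds of Section 2.2. Its new feature is that $Z$ may depend on $Y$.

**Remark 2** *(The cost of uniformity).* The last term of (6) does not depend on $m$ or on the input dimension. For finite $\Gamma$ it does not depend on the range of $\lambda$ either. If $\Gamma\subset[0,1]^r$ and the kernel entries are $\ell$-Lipschitz in $\gamma$ for the sup norm, we may take $\log N\le r\log(1+n\ell/\lambda_0)$.

The term $\hat L(f^*)$ is unknown, but it is the same for all configurations. Minimizing the right side of (6) therefore amounts to minimizing
$$\mathcal L^{\rm Unif}(\theta)=\hat L_\lambda(\hat f_\theta)+(1+\xi)\frac{\sigma^2}{n}D_\eta(\theta).\tag{7}$$
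Unlike the passage from (1) to (2), this step involves no approximation.

**Remark 3** *(Computation).* Evaluating (7) requires $K_{nm}$, $K_{mm}$ and the diagonal of $K$. It takes $O(nm^2+m^3)$ operations, as does the exact evaluation of (2). The proof of (6) applies to every $f\in\mathcal H$ in place of $\hat f_\theta$. The bound thus remains valid with an inexact solver, and at a configuration found by any search procedure.

## 4 Optimality of the Penalty

Maximizing over all of $\mathcal H$ might seem wasteful, since the estimator lies in a space of dimension $m$. We now show that nothing is lost in the worst case.

Let $w\in[0,1]$, and let $a,b:[0,\infty)\to[0,\infty)$ be continuous with $a(0)=b(0)=0$. Consider the objectives
$$\mathcal L^{w,a,b}(\theta)=\hat L(\hat f_\theta)+w\lambda\|\hat f_\theta\|^2_{\mathcal H}+\frac{\sigma^2}{n}\Big(\mathrm{Tr}\,a(\widetilde G)+\sum_{i=1}^nb(R_{ii})\Big).$$
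Call such an objective *$\eta$-valid* if there is a sequence $r_n\to0$ such that, under noise $\mathcal N(0,\sigma^2I)$,
$$(1-\eta)\,\mathbb EL(\hat f_\theta)+\sigma^2\le\mathbb E\mathcal L^{w,a,b}(\theta)+r_n\sigma^2.\tag{8}$$
This must hold for every kernel, design, target and $\lambda$, and for every measurable rule choosing $m<n$ centers from the labels.

**Theorem 2.** *Let $\eta\in(0,1)$. The objective $\mathcal L^{w,a,b}$ is $\eta$-valid if and only if*
$$\min\{a(x),b(x)\}\ge\frac{x}{w+\eta x}\qquad\text{for all }x>0.\tag{9}$$
*In that case (8) holds with $r_n=0$. In particular, for $w=1$, the penalty $D_\eta$ in (5) is the pointwise smallest valid penalty in this class.*

*Proof sketch.* Sufficiency follows as in Theorem 1(b). For necessity we use the linear kernel and a target with one strong component. We place a center along the sum of this component and the maximizer used in the upper bound. Refitting only rescales this function, and the strong component forces the scale factor to be nearly one. Further centers can be added without changing the estimator. The case $m=1$ then constrains $b$, and the case $m=n-1$ constrains $a$. See Appendix B. ∎

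**Remark 4** *(Covariance penalties).* Mallows' objective has $w=0$ and $b=0$. It satisfies (8) for fixed centers, but with learned centers it is not valid for any $\eta<1$. Adding a multiple of $\tau$ does not repair it, because for $w=0$ condition (9) fails near the origin. Both the norm term and the residual term are necessary.

**Remark 5** *(SGPR).* With noise variance $\sigma^2$ and prior covariance $\sigma^2k_\gamma/(n\lambda)$, SGPR corresponds to $w=1$, $a(x)=\log(1+x)$ and $b(x)=x$. The 2025 refinements have $b=a$. Now $\log(1+x)\ge x/(1+x/2)$, and the two sides agree to second order at zero. These objectives are therefore valid exactly when $\eta\ge1/2$: they control the test error up to a factor $2$, and no smaller factor. The penalty $D_{1/2}$ gives the same guarantee while charging at most $2$ per eigenvalue, and $D_\eta$ allows any factor above $1$.

**Remark 6** *(Leading constant one).* If (8) holds with $\eta=0$, it holds for every $\eta>0$. By (9) the penalty is then at least $\sigma^2\mathrm{Tr}(G)/n$, which gains nothing from the decay of the spectrum. The factor $1-\eta$ in (5) thus cannot be removed.

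The coefficient of the residual term is also sharp for the Gaussian kernel, already with two centers.

**Proposition 1.** *Let $\beta\in(0,1)$ and $C>0$. Take the Gaussian kernel, $f^*=0$ and noise $\mathcal N(0,\sigma^2I)$. There are $n$, a design in $\mathbb R^n$, a value of $\lambda$ and a rule choosing two centers such that*
$$\mathbb E\big[\hat L(f^*)-\hat L_\lambda(\hat f_\theta)\big]>\frac{\sigma^2}{n}\big(\beta\,\mathbb E\tau+C\big).$$

With two centers $D_\eta\le2/\eta+\tau$. Hence (5) fails for this kernel if $D_\eta$ is replaced by $\beta D_\eta$.

## 5 Guarantees for the Tuned Estimator

We now ask how accurate the minimizer of (7) is, and whether (2) could do as well. An *$\omega$-minimizer* of an objective is a measurable $\hat\theta\in\Theta$ whose value is within $\omega$ of the infimum over $\Theta$, for a given budget $m\ge1$.

**Theorem 3.** *Assume (N2), and let $\hat\theta$ be an $\omega$-minimizer of $\mathcal L^{\rm Unif}$. Then*
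$$(1-\eta)\,\mathbb EL(\hat f_{\hat\theta})\le\inf\Big\{\Big(1+\frac{4d}{m}\Big)A+(1+\xi)\Big(2+\frac1\eta\Big)\frac{\sigma^2d}{n}\Big\}+\frac{6\sigma^2(3+\log N)}{\eta\xi n}+\omega,$$
*where the infimum is over the pairs $(\lambda,\gamma)$ allowed in $\Theta$ for which $2d\le m$.*

The quantity $A+\sigma^2d/n$ is the usual risk bound for exact kernel ridge regression. The tuned estimator matches it up to constants once $m$ is twice the effective dimension. This holds for every kernel, design and target, and there is no logarithmic factor in $m$.

For the comparison with (2), fix one kernel and take noise $\mathcal N(0,\sigma^2I)$. Suppose that the eigenvalues of $K/n$ satisfy
$$c_1j^{-p}\le\nu_j\le c_2j^{-p},\qquad 1\le j\le n,\quad p>1.\tag{10}$$

**Theorem 4.** *There are positive constants $c,C,m_0$, depending only on $c_1,c_2,p,\sigma$, such that the following hold for $m_0\le m\le n/2$.*

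*(a) Every $\frac1n$-minimizer of $\mathcal L^{\rm Unif}$, with $\eta=\frac12$ and $\xi=1$, satisfies*
$$\sup_{\|f^*\|_{\mathcal H}\le1}\mathbb EL(\hat f_{\hat\theta})\le C\big(n^{-p/(p+1)}+m^{-p}\big).$$

*(b) Every $\frac1n$-minimizer of $\mathcal L^{\rm Prop}$ satisfies*
$$\sup_{\|f^*\|_{\mathcal H}\le1}\mathbb EL(\hat f_{\hat\theta})\ge c\big(n^{-p/(p+1)}+m^{-(p-1)/2}\big).$$

Both theorems are proved in Appendix C. The lower bound arises because the large weight on $\tau$ in (2) forces a large $\lambda$, wherever the centers are placed.

**Remark 7** *(Number of centers).* The minimax rate under (10) is $n^{-p/(p+1)}$. Objective (7) attains it with $m\asymp n^{1/(p+1)}$. In the range of Theorem 4, objective (2) needs $m\gtrsim n^{2p/(p^2-1)}$, which exceeds the square of that number. For $p<1+\sqrt2$ it misses the rate throughout this range. The example in the introduction is $k(x,z)=\min(x,z)$ with $x_i=i/n$. There $\nu_j=\big(2n\sin\frac{(2j-1)\pi}{4n+2}\big)^{-2}$, so $p=2$.

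## 6 Conclusions

We have determined how much penalization N-KRR needs when its centers are learned from the labels. The resulting bound is uniform over the HPs, and minimizing it gives polynomially better rates than minimizing the earlier objective.

The results concern fixed design and require an upper bound on the noise level. Optimality is in the worst case and within the class of Section 4, so smaller penalties may suffice for a particular kernel in low dimension. Theorem 1 holds at any configuration, but Theorems 3 and 4 concern approximate global minimizers of non-convex objectives. Whether gradient methods reach such points remains open.

## A Full Derivation of the Uniform Bound

After fixing notation, we prove two deterministic lemmas and one deviation inequality, and then combine them.

### A.1 Definitions

Write $\mu=f^*(X)$. Let $\Phi:\mathcal H\to\mathbb R^n$ be the map $f\mapsto f(X)$, and let $P$ be the orthogonal projection onto $\mathcal H_Z$. Then $K=\Phi\Phi^*$ and $\widetilde K=\Phi P\Phi^*$. Thus $0\preceq\widetilde G\preceq G$, and $R$ decreases when centers are added.

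Set $H=G(I+G)^{-1}$ and $\widetilde H=\widetilde G(I+\widetilde G)^{-1}$. The ridge formulas in $\mathcal H_Z$ and $\mathcal H$ give
$$\hat f_\theta(X)=\widetilde HY,\qquad nA=\mu^\top(I+G)^{-1}\mu,\qquad n\min_{\mathcal H}\hat L_\lambda=Y^\top(I+G)^{-1}Y .$$
For parameters $w$ and $\eta$, put $\psi(x)=x/(w+\eta x)$ and
$$\begin{aligned}W(f)&=n\big[(1-\eta)L(f)+\hat L(f^*)-\hat L(f)-w\lambda\|f\|_{\mathcal H}^2\big]\\&=2\langle\epsilon,\Phi f-\mu\rangle-\eta\|\Phi f-\mu\|^2-wn\lambda\|f\|_{\mathcal H}^2 .\end{aligned}$$

### A.2 Preliminary Results

The first lemma combines a case of Rotfel'd's trace inequality with Jensen's inequality.

**Lemma 1** *(Splitting the trace).* *Let $w,\eta>0$ and $B,C\succeq0$. Then $\psi(B)\preceq\psi(B+C)$, and*
$$\mathrm{Tr}\,\psi(B+C)\le\mathrm{Tr}\,\psi(B)+\sum_i\psi(C_{ii}).$$

*Proof.* We have $\psi(B)=\eta^{-1}\big(I-w(wI+\eta B)^{-1}\big)$, and inversion reverses the order. This proves the first claim.

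The matrix $M=(wI+\eta B+\eta C)^{-1}$ is dominated by both $(wI+\eta B)^{-1}$ and $(wI+\eta C)^{-1}$. Hence
$$\mathrm{Tr}\,\psi(B+C)=\mathrm{Tr}\,BM+\mathrm{Tr}\,CM\le\mathrm{Tr}\,\psi(B)+\mathrm{Tr}\,\psi(C).$$
Since $\psi$ is concave, Jensen's inequality in the eigenbasis of $C$ gives $\psi(C)_{ii}\le\psi(C_{ii})$. ∎

**Lemma 2** *(Maximizing over $\mathcal H$).* *Let $w,\eta>0$ and $T=I-\eta\psi(G)\succeq0$. Then*
$$\max_{f\in\mathcal H}W(f)=(\epsilon+\eta\mu)^\top\psi(G)(\epsilon+\eta\mu)-2\langle\epsilon,\mu\rangle-\eta\|\mu\|^2=:F(G),\tag{11}$$
*and*
$$F(G)=\epsilon^\top\psi(G)\epsilon-2\epsilon^\top T\mu-\eta\,\mu^\top T\mu.\tag{12}$$
*Under (N1), $\mathbb EF(G)\le\sigma^2\mathrm{Tr}\,\psi(G)$.*

*Proof.* Expanding the square,
$$W(f)=2\langle\Phi^*(\epsilon+\eta\mu),f\rangle-\langle f,(\eta\Phi^*\Phi+wn\lambda I)f\rangle-2\langle\epsilon,\mu\rangle-\eta\|\mu\|^2.$$
Maximizing this quadratic and using $\Phi(\eta\Phi^*\Phi+wn\lambda I)^{-1}\Phi^*=\psi(G)$ gives (11). Expanding (11) gives (12), where the second term has mean zero and the third is nonpositive. ∎

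**Lemma 3** *(Uniformity in $\lambda$).* *Assume (N2), let $w=1$, and set $c_*=6\sigma^2/(\eta\xi)$. For every fixed $K\succeq0$ and $t\ge0$,*
$$\mathbb P\Big(\sup_{\lambda>0}\big[F(G)-(1+\xi)\sigma^2\mathrm{Tr}\,\psi(G)\big]>c_*(1+t)\Big)\le e^{-t}.$$

*Proof.* Use coordinates in an eigenbasis of $K$, with the eigenvalues in decreasing order. The eigenvalues $s_j$ of $\eta\psi(G)$ satisfy $1\ge s_1\ge\dots\ge s_n\ge0$. By (12), the expression in square brackets equals
$$\frac1\eta\sum_js_j\big(\epsilon_j^2-(1+\xi)\sigma^2\big)+\sum_j(1-s_j)\big(-2\epsilon_j\mu_j-\eta\mu_j^2\big).$$
Put $s_0=1$ and $s_{n+1}=0$. The numbers $\pi_k=s_k-s_{k+1}$, $0\le k\le n$, form a probability vector with $s_j=\sum_{k\ge j}\pi_k$ and $1-s_j=\sum_{k<j}\pi_k$. For every $\lambda$, the expression is therefore at most $U+V$, where
$$U=\max_{0\le k\le n}\frac1\eta\sum_{j\le k}\big(\epsilon_j^2-(1+\xi)\sigma^2\big),\qquad V=\max_{0\le k\le n}\sum_{j>k}\big(-2\epsilon_j\mu_j-\eta\mu_j^2\big).$$

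Suppose first that $\epsilon\sim\mathcal N(0,\sigma^2I)$. Let $c_U=2\sigma^2(1+\xi)/(\eta\xi)$ and $c_V=2\sigma^2/\eta$. Then
$$\mathbb E\exp\frac{\epsilon_j^2-(1+\xi)\sigma^2}{\eta c_U}=e^{-\xi/2}\sqrt{1+\xi}\le1,\qquad\mathbb E\exp\frac{-2\epsilon_j\mu_j-\eta\mu_j^2}{c_V}=1 .$$
Apply the maximal inequality for nonnegative supermartingales, in increasing order of $j$ for $U$ and in decreasing order for $V$. It gives $\mathbb P(U>c_Ut)\le e^{-t}$ and $\mathbb P(V>c_Vt)\le e^{-t}$. Integrating these tails and using $c_U+c_V\le c_*$, we obtain
$$\mathbb E(U+V-c_*t)_+\le\mathbb E(U-c_Ut)_++\mathbb E(V-c_Vt)_+\le c_*e^{-t}.$$

The function $(U+V-c_*t)_+$ is convex in $\epsilon$, so its mean is at most $c_*e^{-t}$ under (N2) as well. Markov's inequality at level $c_*$ concludes the proof. ∎

### A.3 Proof of Theorem 1

**(a)** The error vector is $\widetilde H\epsilon-(I-\widetilde H)\mu$. For $h\in[0,1]$, convexity gives $(hu-(1-h)v)^2\le hu^2+(1-h)v^2$. Applying this in an eigenbasis of $\widetilde H$ yields, for each realization of the noise,
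$$nL(\hat f_\theta)\le\epsilon^\top\widetilde H\epsilon+\mu^\top(I+\widetilde G)^{-1}\mu .$$
Lemma 1 with $w=\eta=1$ gives $\widetilde H\preceq H$ and $d\le\tilde d+\tau$. Since $R\preceq\tau I$, we also have $I+G\preceq(1+\tau)(I+\widetilde G)$. Hence
$$nL(\hat f_\theta)\le\epsilon^\top H\epsilon+(1+\tau)nA .$$
The matrix $H$ is deterministic, so $\mathbb E\epsilon^\top H\epsilon\le\sigma^2d\le\sigma^2\mathbb E[\tilde d+\tau]$.

**(b)** Take $w=1$. Lemma 1 gives $\mathrm{Tr}\,\psi(G)\le D_\eta(\theta)$ for every $Z$. By Lemma 2,
$$\mathbb EW(\hat f_\theta)\le\mathbb EF(G)\le\sigma^2\,\mathbb ED_\eta(\theta),$$
which is (5).

**(c)** Again take $w=1$. Apply Lemma 3 with $t=\log(N/\delta)$ to the $N$ covering matrices, each increased by $\lambda_0I$. With probability at least $1-\delta$, none of the $N$ exceptional events occurs.

Given $\theta\in\Theta$, one of these matrices, say $K'$, satisfies $K\preceq K'\preceq K+2\lambda_0I$. Put $G'=K'/(n\lambda)$. Then $G\preceq G'$ and $\mathrm{Tr}(G'-G)\le2$. By (11) and Lemma 1,
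$$W(\hat f_\theta)\le F(G)\le F(G'),\qquad\mathrm{Tr}\,\psi(G')\le\mathrm{Tr}\,\psi(G)+2\le D_\eta(\theta)+2 .$$
Since $2(1+\xi)\sigma^2\le c_*$, we conclude that
$$W(\hat f_\theta)\le(1+\xi)\sigma^2D_\eta(\theta)+c_*\big(2+\log(N/\delta)\big).$$
Dividing by $n$ gives (6). ∎

## B Proofs of the Optimality Results

### B.1 One Center Can Fit as Much Noise as the Whole Space

Take $\sigma=1$, $n=k+1$ and $n\lambda=1$. Use the linear kernel on $\mathbb R^n$, with coordinates numbered $0,\dots,k$. Then $\mathcal H=\mathbb R^n$, and $\mathcal H_Z$ is the span of the centers.

Given a $k\times k$ matrix $G_0\succ0$ and numbers $\kappa,M>0$, let the design matrix be $\Phi=\sqrt\kappa\oplus G_0^{1/2}$, and let $\mu=Me_0$. Thus $G=\kappa\oplus G_0$.

**Lemma 4** *(Attaining the maximum).* *Let $w\in[0,1]$, $\eta\in(0,1)$ and $\epsilon\sim\mathcal N(0,I)$. For every $1\le m\le n-1$, there is a measurable choice of $m$ linearly independent centers such that*
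$$\mathbb EW(\hat f_\theta)\ge\mathrm{Tr}\,\psi(G_0)-\frac{2(M^2+1)}{\kappa}-\frac{12\zeta^2+4\zeta}{M^2},$$
*where $\zeta=\mathrm{Tr}\,(G_0^2+G_0)(wI+\eta G_0)^{-2}$.*

*Proof.* Write $\epsilon=(\epsilon_0,\epsilon')$ and $y_0=M+\epsilon_0$, so that $Y=(y_0,\epsilon')$. Define
$$v=G_0^{1/2}(wI+\eta G_0)^{-1}\epsilon',\qquad Q=\epsilon'^\top\psi(G_0)\epsilon',\qquad S=\|G_0^{1/2}v\|^2+\|v\|^2 .$$
Direct substitution gives
$$Q=\langle\epsilon',G_0^{1/2}v\rangle=\eta\|G_0^{1/2}v\|^2+w\|v\|^2\le S.$$

Take the single center $z=(y_0/\sqrt\kappa,v)$, which is almost surely nonzero. The estimator is $cz$, where
$$c=\frac{\langle Y,\Phi z\rangle}{\|\Phi z\|^2+\|z\|^2}=\frac{y_0^2+Q}{B}\in[0,1],\qquad B=y_0^2+\frac{y_0^2}\kappa+S .$$
Its error in coordinate $0$ is $u=\epsilon_0-(1-c)y_0$. Since $2\epsilon_0u-\eta u^2\ge-(u-\epsilon_0)^2$,
$$W(cz)=(2c-c^2)Q+2\epsilon_0u-\eta u^2-\frac{wc^2y_0^2}{\kappa}\ge Q-(1-c)^2(Q+y_0^2)-\frac{y_0^2}\kappa .$$
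Using $Q+y_0^2\le B$ and then the Cauchy–Schwarz inequality,
$$(1-c)^2(Q+y_0^2)\le\frac{(y_0^2/\kappa+S)^2}{B}\le\frac{y_0^2}\kappa+\frac{S^2}{y_0^2+S}.$$
The last fraction is at most $4S^2/M^2+S\,\mathbf 1\{|\epsilon_0|>M/2\}$. The variable $S$ is a nonnegative Gaussian quadratic form independent of $\epsilon_0$, with $\mathbb ES=\zeta$ and $\mathbb ES^2\le3\zeta^2$. Moreover,
$$\mathbb P(|\epsilon_0|>M/2)\le4/M^2,\qquad \mathbb Ey_0^2=M^2+1,\qquad\mathbb EQ=\mathrm{Tr}\,\psi(G_0).$$
This proves the claim for $m=1$.

For larger $m$, let $h$ be the gradient of $\hat L_\lambda$ at $cz$. Optimality of $c$ gives $z\in h^\perp$, and $h^\perp$ has dimension at least $n-1$. Extend $z$ to $m$ independent vectors in $h^\perp$, which can be done measurably by Gram–Schmidt. The gradient is orthogonal to their span, so the estimator is still $cz$. ∎

### B.2 Proof of Theorem 2

Inequality (8) is equivalent to
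$$\mathbb EW(\hat f_\theta)\le\sigma^2\,\mathbb E\Big[\mathrm{Tr}\,a(\widetilde G)+\sum_ib(R_{ii})\Big]+nr_n\sigma^2.\tag{13}$$

**Sufficiency.** Condition (9) forces $w>0$, by continuity at zero. Lemmas 1 and 2 then give (13) with $r_n=0$.

**Necessity.** Fix $x,t>0$. Apply Lemma 4 with $G_0=xI_k$, $M^2=tk$ and $\kappa=t^2$. Then $\zeta=\zeta_0k$, where $\zeta_0$ depends only on $x,w,\eta$. As $k\to\infty$,
$$\frac1k\,\mathbb EW(\hat f_\theta)\ge\psi(x)-\frac{2+12\zeta_0^2}{t}-o(1).\tag{14}$$

Let $\Lambda=\max(x,\kappa)=\|G\|$. By uniform continuity, for each $\delta>0$ there is $C_\delta$ such that $|b(u)-b(u')|\le\delta+C_\delta|u-u'|$ on $[0,\Lambda]$. Changing the arguments of $\sum_ib(\cdot)$ by a total of at most $\Lambda$ therefore changes the sum by $o(k)$, uniformly in the labels.

- If $m=1$, then $\widetilde G$ has rank one and trace at most $\Lambda$. Hence $\mathrm{Tr}\,a(\widetilde G)=O(1)$ and $\sum_ib(R_{ii})=k\,b(x)+o(k)$.
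- If $m=n-1$, then $R$ has rank one and trace at most $\Lambda$, so $\sum_ib(R_{ii})=o(k)$. The matrix $\widetilde G-xI$ has rank at most two and $\|\widetilde G\|\le\Lambda$, so $\mathrm{Tr}\,a(\widetilde G)=k\,a(x)+O(1)$.

Combine (13) and (14), let $k\to\infty$, and then let $t\to\infty$. The two cases give $b(x)\ge\psi(x)$ and $a(x)\ge\psi(x)$. ∎

### B.3 Proof of Proposition 1

By scaling, take $\sigma=1$ and $k(x,z)=e^{-\|x-z\|^2/2}$. For $s,\delta>0$, let $x_i=se_i$, $n\lambda=s$ and $Z=\{0,\delta Y\}$. Here $Y=\epsilon$. The center at the origin alone ensures $R_{ii}\le(1-e^{-s^2})/s\le s$, so $\tau\le ns$.

The space $\mathcal H_Z$ contains $g=(k(\delta\epsilon,\cdot)-k(0,\cdot))/\delta$. As $\delta\to0$, we have $g(X)\to se^{-s^2/2}\epsilon$ and $\|g\|^2_{\mathcal H}\to\|\epsilon\|^2$. Comparing $\hat f_\theta$ with the best multiple of $g$ gives
$$n\big[\hat L(f^*)-\hat L_\lambda(\hat f_\theta)\big]\ge\frac{\langle\epsilon,g(X)\rangle^2}{\|g(X)\|^2+s\|g\|_{\mathcal H}^2}\;\longrightarrow\;\frac{s\|\epsilon\|^2}{s+e^{s^2}} .$$
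By Fatou's lemma, the mean of the left side has limit inferior at least $ns/(s+e^{s^2})$. Choose $s$ so that $1/(s+e^{s^2})>\beta$. Then choose $n$ so that $ns/(s+e^{s^2})>\beta ns+C$, and finally take $\delta$ small enough. ∎

## C Proofs of the Tuning Guarantees

### C.1 A Good Set of Centers

We need a configuration with which to compare the minimizer. Its construction uses a known identity for determinantal sampling (see Dereziński et al., 2020) and Maurey's sampling argument (Pisier, 1981). The centers may depend on $f^*$, since they appear only in the analysis.

**Lemma 5** *(Comparison centers).* *Fix $\lambda$ and $\gamma$ with $2d\le m$. There is a deterministic set $Z$ of at most $m$ design points such that*
$$\tau\le2d\qquad\text{and}\qquad\min_{\mathcal H_Z}L_\lambda\le(1+4d/m)A.$$

*Proof.* Rescale the kernel so that $n\lambda=1$. For $S\subset\{1,\dots,n\}$, let $R^S$ and $\tau_S$ be the residual and its trace for the centers $(x_i)_{i\in S}$. Let $G_S$ be the corresponding principal submatrix of $G$.

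The identity $\det(I+tG)=\sum_St^{|S|}\det G_S$ shows that $\pi(S)=\det G_S/\det(I+G)$ is a probability distribution. Differentiating it at $t=1$ gives $\sum_S\pi(S)|S|=d$. For $i\notin S$, the Schur complement formula gives $\pi(S)R^S_{ii}=\pi(S\cup\{i\})$, with both sides zero if $G_S$ is singular. For $i\in S$ we have $R^S_{ii}=0$. Thus
$$\sum_S\pi(S)\tau_S=\sum_S\sum_{i\notin S}\pi(S\cup\{i\})=d .$$

Choose $S$ minimizing $|S|+\tau_S$, and write $R=R^S$. Then $|S|+\tau_S\le2d$. Adding an index with $R_{ii}>0$ lowers the trace by $(R^2)_{ii}/R_{ii}$, so minimality implies $(R^2)_{ii}\le R_{ii}$. This inequality is trivial when $R_{ii}=0$.

Let $\|g\|_*^2=\|g(X)\|^2+\|g\|_{\mathcal H}^2$. The minimizer of $L_\lambda$ is $f_\lambda=\sum_i\alpha_ik(x_i,\cdot)$, with $\alpha=(I+G)^{-1}\mu$. We have
$$\|\alpha\|^2\le nA,\qquad nL_\lambda(g)=nA+\|g-f_\lambda\|_*^2\quad\text{for all }g\in\mathcal H.$$
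Let $P$ be the projection associated with $S$, and put $u_i=(I-P)k(x_i,\cdot)$. Then $\|u_i\|_*^2=(R^2)_{ii}+R_{ii}\le2R_{ii}$.

If $\tau_S=0$, then $Pf_\lambda=f_\lambda$ and we are done. Otherwise $q=m-|S|$ is a positive integer. Draw $i_1,\dots,i_q$ independently with probabilities $\rho_i=R_{ii}/\tau_S$, and set
$$g=Pf_\lambda+\frac1q\sum_{l=1}^q\frac{\alpha_{i_l}}{\rho_{i_l}}u_{i_l}.$$
Since $u_i=0$ whenever $\rho_i=0$, the mean of $g$ is $f_\lambda$. Its variance satisfies
$$\mathbb E\|g-f_\lambda\|_*^2\le\frac{2\tau_S}{q}\|\alpha\|^2\le2\,\frac{2d-|S|}{m-|S|}\,nA\le\frac{4d}{m}\,nA .$$
Fix a draw which meets this bound, and let $Z$ consist of the points indexed by $S\cup\{i_1,\dots,i_q\}$. Then $g\in\mathcal H_Z$ and $\tau\le\tau_S\le2d$. ∎

### C.2 Proof of Theorem 3

Evaluate (6) at $\hat\theta$ and integrate the tail bound. For every deterministic $\theta\in\Theta$, this gives
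$$(1-\eta)\,\mathbb EL(\hat f_{\hat\theta})\le\mathbb E\big[\mathcal L^{\rm Unif}(\theta)-\hat L(f^*)\big]+\omega+\frac{6\sigma^2(3+\log N)}{\eta\xi n}.$$
Take the centers from Lemma 5, and let $g$ minimize $L_\lambda$ over $\mathcal H_Z$. Then
$$\mathbb E\big[\hat L_\lambda(\hat f_\theta)-\hat L(f^*)\big]\le\mathbb E\big[\hat L_\lambda(g)-\hat L(f^*)\big]=L_\lambda(g)\le(1+4d/m)A .$$
Finally, (3) and $\tilde d\le d$ give $D_\eta(\theta)\le(2+1/\eta)d$. ∎

### C.3 Proof of Theorem 4

All constants below depend only on $c_1,c_2,p,\sigma$. Comparing the sum defining $d$ with an integral gives $d\le C_0\lambda^{-1/p}$ for all $\lambda>0$.

**(a)** If $\|f^*\|_{\mathcal H}\le1$, then $A\le\lambda$. Apply Theorem 3 with $N=1$ and $\lambda=\max\{n^{-p/(p+1)},(2C_0/m)^p\}$.

**(b)** Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $K$. We first recall the standard minimax lower bound. Let $k=\lfloor(c_1n/\sigma^2)^{1/(p+1)}\rfloor$, which lies in $[1,n]$ if $m_0$ is large. Each vector $\mu=\sum_{j\le k}\pm\sigma v_j$ is the vector of values of a function with squared norm $\sum_{j\le k}\sigma^2/(n\nu_j)\le1$. Under independent uniform signs, each coordinate has Bayes risk equal to a positive universal multiple of $\sigma^2$. Every estimator therefore has worst-case error at least $cn^{-p/(p+1)}$.

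Put $t=\sum_{j>m}\nu_j$. Since $m\le n/2$, we have $t\asymp m^{1-p}$. It remains to prove a lower bound of order $\sqrt t$ when
$$\sqrt t\ge C_1n^{-p/(p+1)},\tag{15}$$
where $C_1$ is a large constant. By enlarging $m_0$, we may assume that $t\le\sigma^2$, $\sigma\sqrt t\le c_2$ and $n\ge32$.

*The target.* Let $j=\lceil(22c_2/(\sigma\sqrt t))^{1/p}\rceil$, which is at most $n$ by (15). By (10), the eigenvalue $\nu=\nu_j$ satisfies
$$c\sqrt t\le\nu\le\sigma\sqrt t/22 .$$
Take $f^*=\Phi^*v_j/\sqrt{n\nu}$. It has unit norm, and $\mu=\sqrt{n\nu}\,v_j$. Set $\lambda_1=15\nu$ and $H_1=K(K+n\lambda_1I)^{-1}$, so that $\mu^\top H_1\mu=n\nu/16$.

Write $y=\|Y\|^2/n$, and consider the event
$$\Omega=\{\epsilon^\top H_1\epsilon\le n\nu\}\cap\{y\ge\sigma^2/2\}.$$
By Markov's inequality, the first condition fails with probability at most $\sigma^2C_0\lambda_1^{-1/p}/(n\nu)$. This is at most $1/4$ for large $C_1$. A noncentral chi-squared variable stochastically dominates the central one, so the second condition fails with probability at most $\mathbb P(\chi^2_n<n/2)\le8/n\le1/4$. Thus $\mathbb P(\Omega)\ge1/2$. On $\Omega$, the triangle inequality gives
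$$Y^\top H_1Y\le\frac{25}{16}n\nu,\qquad\bar h:=\frac{Y^\top H_1Y}{\|Y\|^2}\le\frac{4\nu}{\sigma^2}\le\frac12 .\tag{16}$$

*Small values of $\lambda$ are rejected.* Work on $\Omega$, and take any $\theta$ with $\lambda\le\lambda_1$. Since $\widetilde K\preceq K$ has rank at most $m$, its trace is at most $n\sum_{i\le m}\nu_i$. Hence $\tau\ge u:=t/\lambda$, and (2) implies
$$\mathcal L^{\rm Prop}(\theta)\ge2(1+u)\min_{\mathcal H}\hat L_{\lambda/2}.$$
Let $r=2\lambda_1/\lambda\ge2$, and let $h_i$ be the eigenvalues of $H_1$. The function $\phi(h)=(1-h)/(1-h+rh)$ is convex on $[0,1]$. By Jensen's inequality and (16),
$$\min_{\mathcal H}\hat L_{\lambda/2}=\frac1n\sum_i\langle Y,v_i\rangle^2\phi(h_i)\ge y\,\phi(\bar h)\ge\frac{y}{1+2r\bar h}\ge\frac y{1+u/2}.$$
The last step uses $2r\bar h\le240\nu^2/(\sigma^2\lambda)\le u/2$. We also have $u\ge t/(15\nu)\ge\sqrt t/\sigma$, and $\sqrt t/\sigma\le1$. For large $C_1$, it follows that
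$$\mathcal L^{\rm Prop}(\theta)\ge2y\Big(1+\frac u{2+u}\Big)\ge2y+\frac{\sigma\sqrt t}{3}>2y+\frac1n .$$
On the other hand, letting $\lambda\to\infty$ shows that $\inf\mathcal L^{\rm Prop}\le2y$. Every $\frac1n$-minimizer thus has $\hat\lambda>\lambda_1$ on $\Omega$.

*Large values of $\lambda$ lose the signal.* If $\hat\lambda>\lambda_1$, the selected smoother satisfies $0\preceq\widetilde H\preceq H_1$. By Cauchy–Schwarz and (16),
$$\langle\mu,\widetilde HY\rangle\le(\mu^\top H_1\mu)^{1/2}(Y^\top H_1Y)^{1/2}\le\frac5{16}n\nu .$$
Since $\|\mu\|^2=n\nu$, this gives $\|\mu-\widetilde HY\|\ge\frac{11}{16}\sqrt{n\nu}$. Hence $L(\hat f_{\hat\theta})\ge\nu/4$ on $\Omega$, and
$$\mathbb EL(\hat f_{\hat\theta})\ge\nu/8\ge c\,m^{-(p-1)/2}.\qquad∎$$
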